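# A short proof of subpolynomial dimension reduction in $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<\infty$, $p\ne2$, and $0<\varepsilon\le1$. We prove that any $n\ge2$ points of a real $L_p$ space embed into $\ell_p^d$ with distortion at most $1+\varepsilon$ and $\log d\le C_p\varepsilon^{-1}(\log n)^{|1-2/p|}$. The embedding is in general nonlinear. This recovers a recent theorem of OpenAI by one short argument for both ranges of $p$, and lowers its exponent when $p<2$.

## 1 Introduction

By the lemma of Johnson and Lindenstrauss [11], $O(\log n)$ coordinates suffice to reproduce the distances among $n$ points of a Hilbert space to any fixed relative accuracy. OpenAI [15] recently showed that $n^{o(1)}$ coordinates suffice in $L_p$, for each $1<p<\infty$. We give a simpler proof of that theorem.

Scalars are real throughout. For $n\ge2$ and $D\ge1$, write $d_p(n,D)$ for the smallest $d$ with the following property: given distinct points $x_1,\dots,x_n$ of an $L_p$ space, one can find $y_1,\dots,y_n\in\ell_p^d$ and $s>0$ with
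$$
s\|x_i-x_j\|_p\le\|y_i-y_j\|_p\le Ds\|x_i-x_j\|_p\qquad\text{for all }i,j.
$$

**Theorem 1.1.** *Let $1<p<\infty$, $p\ne2$, and set $\gamma=|1-2/p|$. There is a constant $C_p$ such that, for all $n\ge2$ and $D>1$,*
$$
\frac{\log n}{\log(1+2D)}\le d_p(n,D)\le\exp\left(\frac{C_p(\log n)^{\gamma}}{\min\{1,D-1\}}\right).\tag{1.1}
$$
*At distortion one,*
$$
\left\lfloor\frac{n-1}{4}\right\rfloor^2\le d_p(n,1)\le\binom n2\qquad(n\ge9).\tag{1.2}
$$
*In particular, as $n\to\infty$, the ratio $\log d_p(n,D)/\log n$ tends to $0$ for fixed $D>1$ and to $2$ for $D=1$.*

Theorem 1.1 of [15] is this statement with an unspecified dependence on $D$ in the upper bound, and with exponent $2-p$ when $p<2$. In that range our exponent is the smaller number $(2-p)/p$. For $p>2$ the exponents agree. We do not claim that $\gamma$ is optimal.

### 1.1 Earlier results and sources of the argument

The upper bound in (1.2) is due to Ball [2]. For $p<2$ and fixed $D>1$, Schechtman [16] obtained dimension $O(n)$. Linear maps cannot give subpolynomial dimension when $p\ne2$ [13], and at $p=1$ nonlinear maps cannot either [4]. For $p>2$, Naor and Ren [14] showed that $O(\log n)$ coordinates do not suffice.

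Our closest predecessor is [15], and we keep several of its ideas. These are the use of normalized gradients, a homogeneous measure on dilations, the correction of truncated increments by a weighted orthogonal projection, and a triangular profile across scales. The two lower bounds are proved as they are there.

Like [15], we use the localization of electrical flows. It was discovered by Schild, Rao, and Srivastava [17] and made sharp by Gurel-Gurevich, Nachmias, and Sachdeva [8]. We include the entropy proof from [8] of the case we need. Goranci et al. [6] used convex combinations to pass from localization on average to a bound on every edge, and our Lemma 4.2 follows the same principle. Bounding every row of a single projection is done with Brouwer's theorem in [15] and in [7].

The remaining steps also have antecedents. Sparse random binary matrices are known to preserve the $\ell_p$ norms of sparse vectors [1]. In Lemma 3.1 such a matrix replaces the Poisson and empirical sampling of [15], and we analyze it by the basic identity of the Chen–Stein method [5]. Lemma 5.2 is a Carlson-type inequality of a kind standard in real interpolation [3]. Its role here resembles the commutator estimates of [10].

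### 1.2 Method and organization

Call a function *flat* if its $L_1$ and $L_\infty$ norms are at most $K$ times its $L_p$ norm. After the preliminaries in Section 2, we show in Section 3 that a sparse random matrix with $K^{O_p(1)}$ rows preserves the norms of exponentially many flat functions. It therefore suffices to move the points so that all their differences are flat.

To do so, we dilate the normalized differences and truncate them at height one. The truncated functions are no longer differences of points. Section 4 repairs this, with an error on every pair of size $O_p(1)$ in $L_2$ and $O_p(\log n)$ in $L_1$ and $L_\infty$. The rest of the construction is linear and is analyzed one pair at a time. In Section 5, a convolution across $2J$ scales makes the differences flat and reduces the relative $L_p$ error to $O_p((\log n)^\gamma/J)$. Section 6 chooses $J$ and proves the lower bounds. Appendix A contains the localization estimate.

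Three changes account for the simplification over [15].

1. We take the norm of each increment before summing over pairs. Only the average row sum of the projection then matters, so no fixed-point theorem is needed.
2. We control the $L_1$ norms of the increments and sample at very low density. One conditioning identity then computes the $p$th moment. It replaces the stable laws, the Poisson sums, and the Rosenthal inequality with leading coefficient near one.
3. The same construction serves for $p<2$ and $p>2$. Using the triangular profile below $2$, where [15] clips at a single level, also gives the better exponent.

Logarithms are natural. The symbol $C_p$ denotes a constant that depends only on $p$ and may vary between occurrences. We put $H=1+2\log n$.

## 2 Finite coordinates and gradients

Let $E$ be the set of pairs $e=ij$ with $1\le i<j\le n$.

**Lemma 2.1 (Ball [2]).** *Any $n$ points of an $L_p$ space embed isometrically into $\ell_p^{|E|}$.*

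*Proof.* Let $\mathcal K\subset\mathbb R^E$ be the convex cone generated by the vectors $(|z_i-z_j|^p)_{ij\in E}$ with $z\in\mathbb R^n$. The generators with coordinate sum one form a compact set, as one sees by taking $z_n=0$. Their convex hull is compact and avoids the origin, so $\mathcal K$ is closed.

The vector $(\|x_i-x_j\|_p^p)_{ij\in E}$ lies in $\mathcal K$ when the $x_i$ are simple functions, and hence always. By Carathéodory's theorem for cones, it is a sum of at most $|E|$ generators. Use the corresponding vectors $z$ as coordinates. ∎

From now on, $x_1,\dots,x_n$ are distinct points of $\ell_p^m$, and $\delta_{ij}=\|x_i-x_j\|_p$. For $z_1,\dots,z_n$ in a vector space, define
$$
(\nabla z)_{ij}=\frac{z_i-z_j}{\delta_{ij}}\qquad(ij\in E).
$$
A family of this form is a *gradient*. Applying one linear map to all members of a gradient gives a gradient. A family of functions is a gradient exactly when its values at each point form a scalar gradient.

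The gradient $g=\nabla x$ satisfies $\|g_e\|_p=1$ for every $e$. Our task is to find a gradient in $\ell_p^d$, with $d$ small, whose members all have norm close to one.

## 3 From flat functions to few coordinates

**Lemma 3.1 (Sparse sampling).** *For $1<p<\infty$ there is a constant $C_p$ with the following property. Let $\nu$ be a measure on a finite set, with every point mass in $(0,1]$. Let $\mathcal F$ be a finite set of nonzero functions, and let $K\ge\max\{C_p,2\log|\mathcal F|\}$ satisfy*
$$
\max\{\|f\|_1,\|f\|_\infty\}\le K\|f\|_p\qquad(f\in\mathcal F).
$$
*Then there are $d\le K^{C_p}$ and a linear map $T:L_p(\nu)\to\ell_p^d$ such that*
$$
\bigl|\|Tf\|_p^p-\|f\|_p^p\bigr|\le\frac{C_p}{K}\|f\|_p^p\qquad(f\in\mathcal F).
$$

*Proof.* Rescale each $f\in\mathcal F$ so that $\|f\|_p=K^{-2}$. Then $\|f\|_1,\|f\|_\infty\le1/K$. Set
$$
\kappa=\min\{1,p-1\},\qquad\alpha=K^{-(2p+1)/\kappa},\qquad\tau=\alpha^{1+\kappa},\qquad d=\lceil K/\tau^2\rceil.
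$$
Take independent Bernoulli variables $\xi_\omega$ with means $\alpha\nu(\omega)$, and let $W(f)=\sum_\omega\xi_\omega f(\omega)$. With independent copies $W_1,\dots,W_d$ of this random functional, define
$$
Tf=(\alpha d)^{-1/p}\bigl(W_1(f),\dots,W_d(f)\bigr).
$$

Fix $f\in\mathcal F$ and abbreviate $W=W(f)$. The function $\psi(s)=\min\{|s|,1\}^p/s$, with $\psi(0)=0$, satisfies
$$
|\psi(s)-\psi(s')|\le C_p|s-s'|^\kappa,
$$
because it is bounded, $\kappa$-Hölder on $[-1,1]$, and Lipschitz on the two remaining half-lines. Put $X=\min\{|W|,1\}^p=W\psi(W)$ and $W^\omega=W-\xi_\omega f(\omega)$. Expanding the factor $W$ and conditioning on $\xi_\omega=1$ in each term gives
$$
\mathbb EX=\alpha\sum_\omega\nu(\omega)f(\omega)\,\mathbb E\psi\bigl(f(\omega)+W^\omega\bigr).
$$
Here $f(\omega)\psi(f(\omega))=|f(\omega)|^p$, while $\mathbb E|W^\omega|^\kappa\le(\alpha\|f\|_1)^\kappa\le\alpha^\kappa$ by Jensen's inequality. Therefore
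$$
\bigl|\mathbb EX-\alpha\|f\|_p^p\bigr|\le C_p\tau.\tag{3.1}
$$

The cap in the definition of $X$ is rarely active. Since $\exp(s)-1\le2s$ on $[0,1]$,
$$
\mathbb E\exp(K|W|)\le\prod_\omega\bigl(1+2\alpha\nu(\omega)K|f(\omega)|\bigr)\le\exp(2).
$$
Thus $\mathbb P(|W|>1)\le\exp(2-K)$.

Hoeffding's inequality [9] says that the average of $d$ independent copies of a $[0,1]$-valued variable differs from its mean by more than $\tau$ with probability at most $2\exp(-2d\tau^2)$. For our choice of $d$ this is at most $2\exp(-2K)$. Since $|\mathcal F|\le\exp(K/2)$ and $d$ is bounded by a power of $K$,
$$
|\mathcal F|\bigl(d\exp(2-K)+2\exp(-2K)\bigr)<1
$$
once $K$ is large in terms of $p$.

Hence there is an outcome in which, for every $f\in\mathcal F$, all the numbers $|W_i(f)|$ are at most one and the average of their $p$th powers is within $\tau$ of $\mathbb EX$. For that outcome, (3.1) yields
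$$
\bigl|\|Tf\|_p^p-\|f\|_p^p\bigr|\le C_p\tau/\alpha=C_pK^{-2p-1}=\frac{C_p}{K}\|f\|_p^p.\qquad∎
$$

## 4 One gradient for three norms

The following estimate is a special case of the localization theorem of [8]. We prove it in Appendix A.

**Lemma 4.1 (Average row sum).** *Let $\sigma$ be a strictly positive probability vector on $E$, and let $P$ be the orthogonal projection of $L_2(\sigma)$ onto the scalar gradients. Then*
$$
\sum_{e,e'\in E}\sigma_e|P_{ee'}|\le2\log n.
$$

We use it to combine three approximating gradients, one for each of three norms, into a single gradient.

**Lemma 4.2 (Simultaneous approximation).** *Let $(u_e)_{e\in E}$ be functions on a finite set with positive point masses, and let $M>0$. Suppose that for each $q\in\{1,2,\infty\}$ some gradient $v^{(q)}$ satisfies $\max_e\|u_e-v^{(q)}_e\|_q\le M$. Then there is a gradient $z$ such that, for every $e$,*
$$
\|u_e-z_e\|_2\le7M,\qquad\|u_e-z_e\|_1\le7HM,\qquad\|u_e-z_e\|_\infty\le7HM.
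$$

*Proof.* Put $N(a)=\|a\|_1+H\|a\|_2+\|a\|_\infty$. It suffices to find a gradient $z$ with $N(u_e-z_e)<7HM$ for all $e$.

First fix $\sigma$ and $P$ as in Lemma 4.1, and let $P$ act in the index $e$. Then $Pu$ is a gradient. Since $P$ fixes gradients, the error $a=u-Pu$ equals $(I-P)(u-v^{(q)})$ for each $q$. For $q=1$ and $q=\infty$, the triangle inequality gives
$$
\sum_e\sigma_e\|a_e\|_q\le M\Bigl(1+\sum_{e,e'}\sigma_e|P_{ee'}|\Bigr)\le HM.
$$
Since $I-P$ is a contraction on $L_2(\sigma)$, we also have
$$
\sum_e\sigma_e\|a_e\|_2\le\Bigl(\sum_e\sigma_e\|a_e\|_2^2\Bigr)^{1/2}\le M.
$$
Together these show that
$$
\sum_e\sigma_eN\bigl(u_e-(Pu)_e\bigr)\le3HM.\tag{4.1}
$$

Now suppose that no suitable $z$ exists. The convex set
$$
\{w\in\mathbb R^E:\text{ some gradient }z\text{ has }N(u_e-z_e)\le w_e\text{ for all }e\}
$$
is then disjoint from $(-\infty,7HM)^E$. Separate the two sets by a nonzero linear functional. It is bounded above on the second set, so its coefficients are nonnegative. After normalization we obtain a probability vector $\lambda$ with
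$$
\sum_e\lambda_eN(u_e-z_e)\ge7HM\qquad\text{for every gradient }z.
$$
Take $\sigma_e=(\lambda_e+1/|E|)/2$ and $z=Pu$. By (4.1), the left side is at most $6HM$, a contradiction. ∎

## 5 Flat increments for both ranges of $p$

Give $\Omega=\{1,\dots,m\}\times\mathbb Z$ the measure $\nu(t,k)=2^{-kp}$. Norms of functions on $\Omega$ refer to this measure.

**Proposition 5.1.** *Let $1<p<\infty$, $p\ne2$. For every integer $J\ge1$ there is a gradient $(f_e)$ of finitely supported functions on $\Omega$, vanishing for $k\le0$, such that for every $e$,*
$$
\bigl|\|f_e\|_p-1\bigr|\le\frac{C_pH^\gamma}{J},\qquad\max\{\|f_e\|_1,\|f_e\|_\infty\}\le C_pH4^J.
$$

The proof occupies the rest of this section.

### 5.1 Truncation and repair

Define
$$
v_e(t,k)=2^kg_e(t),\qquad u_e=v_e\mathbf 1_{\{|v_e|>1\}}.
$$
The family $v$ is a gradient. If $g_e(t)\ne0$ and $q<\infty$, then
$$
\nu(t,k)|v_e(t,k)|^q=|g_e(t)|^p\,|v_e(t,k)|^{q-p}.
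$$
For $q<p$, sum this over those $k$ with $|v_e(t,k)|>1$. For $q>p$, sum it over the other $k$. In either case the last factor runs through a geometric sequence with ratio $2^{-|q-p|}$ and largest term at most one. Since $\sum_t|g_e(t)|^p=1$, we get, for $q\in\{1,2,\infty\}$,
$$
\|u_e\|_q\le C_p\quad\text{if }q<p,\qquad\|u_e-v_e\|_q\le C_p\quad\text{if }q>p.\tag{5.1}
$$
The case $q=\infty$ is immediate from the definition of $u_e$. Thus, in each of the three norms, $u$ is within $C_p$ of one of the gradients $0$ and $v$.

For $k\le0$ all the $u_e$ vanish, because $|g_e(t)|\le1$. For $k$ larger than some $k_0\ge1$, we have $u_e=v_e$ for all $e$. So $u$ is already a gradient outside the finite set where $1\le k\le k_0$. Apply Lemma 4.2 on that set, and extend the errors $a_e=u_e-z_e$ by zero. Then $u-a$ is a gradient on all of $\Omega$, and
$$
\|a_e\|_2\le C_p,\qquad\max\{\|a_e\|_1,\|a_e\|_\infty\}\le C_pH\qquad(e\in E).\tag{5.2}
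$$

### 5.2 Summing the error over scales

Let $r=1$ if $p<2$ and $r=\infty$ if $p>2$. In both cases
$$
\frac1p=\frac{1-\gamma}{2}+\frac\gamma r.\tag{5.3}
$$

**Lemma 5.2.** *Every finitely supported function $a$ on $\Omega$ satisfies*
$$
\Bigl(\sum_t\Bigl(\sum_k2^{-k}|a(t,k)|\Bigr)^p\Bigr)^{1/p}\le C_p\|a\|_2^{1-\gamma}\|a\|_r^\gamma.
$$

*Proof.* Let $A_q(t)$ be the $L_q(\nu)$ norm of the restriction of $a$ to $\{t\}\times\mathbb Z$, so that $\|A_q\|_{\ell_q^m}=\|a\|_q$. Fix $t$ for which this restriction is nonzero. Then
$$
2^{-k}|a(t,k)|\le\min\bigl\{2^{k(p/2-1)}A_2(t),\ 2^{k(p/r-1)}A_r(t)\bigr\}.
$$
The numbers $p/2-1$ and $p/r-1$ are nonzero and have opposite signs. Hence the two bounds agree at one real value of $k$, and their minimum decays geometrically on both sides of it. Their common value there equals their geometric mean with weights $1-\gamma$ and $\gamma$, which is $A_2(t)^{1-\gamma}A_r(t)^\gamma$ by (5.3). Consequently
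$$
\sum_k2^{-k}|a(t,k)|\le C_pA_2(t)^{1-\gamma}A_r(t)^\gamma.
$$
Take the $\ell_p^m$ norm and apply Hölder's inequality with (5.3). ∎

### 5.3 A convolution across scales

Let $\rho_j=1$ for $0\le j<J$, let $\rho_j=-1$ for $J\le j<2J$, and let $\rho_j=0$ otherwise. For a function $w$ on $\Omega$, set
$$
(Rw)(t,k)=\sum_j\rho_j2^jw(t,k-j).
$$
In terms of $\widetilde w(t,k)=2^{-k}w(t,k)$, the operator $R$ is convolution with $\rho$ in the variable $k$, and $\|w\|_p$ is the unweighted $\ell_p$ norm of $\widetilde w$.

*The main term.* If $g_e(t)\ne0$, the sequence $\widetilde u_e(t,\cdot)$ has a single jump, from $0$ to $g_e(t)$. Its convolution with $\rho$ is $g_e(t)$ times a translate of
$$
\dots,0,1,2,\dots,J-1,J,J-1,\dots,2,1,0,\dots
$$
Let $b\ge1$ be the $\ell_p$ norm of this triangular sequence. Summing over $t$ gives
$$
\|Ru_e\|_p=b\ge\Bigl(\frac{J^{p+1}}{p+1}\Bigr)^{1/p}\qquad(e\in E).\tag{5.4}
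$$

*The error.* For each $t$, use the inequality $\|\rho*c\|_{\ell_p}\le\|\rho\|_{\ell_p}\|c\|_{\ell_1}$ with $c=\widetilde a_e(t,\cdot)$. Lemma 5.2 and (5.2) then give
$$
\|Ra_e\|_p\le C_p(2J)^{1/p}H^\gamma.\tag{5.5}
$$

Define the gradient
$$
f_e=b^{-1}R(u_e-a_e).
$$
Both $Ru_e$ and $Ra_e$ are finitely supported and vanish for $k\le0$, so the same holds for $f_e$. By (5.4) and (5.5), $\bigl|\|f_e\|_p-1\bigr|\le C_pH^\gamma/J$.

*Flatness.* For $0\le j<2J$, the $j$th term in the definition of $R$ has operator norm $2^{j(1-p/q)}\le2^j$ on $L_q(\nu)$. Thus $R$ has norm at most $4^J$ on both $L_1(\nu)$ and $L_\infty(\nu)$. Also $Rv_e=0$, since $\sum_j\rho_j=0$. It follows that
$$
\|f_e\|_1\le4^J\bigl(\|u_e\|_1+\|a_e\|_1\bigr),\qquad\|f_e\|_\infty\le4^J\bigl(\|u_e-v_e\|_\infty+\|a_e\|_\infty\bigr).
$$
By (5.1) and (5.2), both are at most $C_pH4^J$. This proves Proposition 5.1. ∎

## 6 The dimension bounds

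### 6.1 The upper bound

Let $\varepsilon=\min\{1,D-1\}$ and $\eta=\varepsilon/10$. For a sufficiently large constant $A$ depending only on $p$, put
$$
J=\lceil AH^\gamma/\varepsilon\rceil,\qquad K=AH4^J.
$$
Proposition 5.1 supplies a gradient $(f_e)$ with
$$
\bigl|\|f_e\|_p-1\bigr|\le\eta,\qquad\max\{\|f_e\|_1,\|f_e\|_\infty\}\le K\|f_e\|_p.
$$
Restrict it to the union of the supports of its members. This set is finite, and its point masses are at most one. We also have $K\ge2\log|E|$ and $K\ge J\ge A/\varepsilon$. Lemma 3.1 therefore gives a linear map $T$ into $\ell_p^d$ that changes each $\|f_e\|_p$ by a factor in $[1-\eta,1+\eta]$.

The family $(Tf_e)$ equals $\nabla y$ for some $y_1,\dots,y_n\in\ell_p^d$. These points satisfy
$$
(1-\eta)^2\le\frac{\|y_i-y_j\|_p}{\|x_i-x_j\|_p}\le(1+\eta)^2\qquad(i\ne j),
$$
so the distortion is at most $1+\varepsilon\le D$. Finally, $\log H\le H^\gamma/\gamma$ and $H\le4\log n$, whence
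$$
\log d\le C_p\log K\le C_p\varepsilon^{-1}(\log n)^\gamma.
$$
This is the upper bound in (1.1).

### 6.2 The volume bound

A distortion-$D$ embedding of the unit vectors of $\ell_p^n$ yields, after scaling, $n$ points of $\ell_p^d$ with mutual distances in $[1,D]$. A ball of radius $D+1/2$ then contains $n$ disjoint open balls of radius $1/2$. Hence $n\le(1+2D)^d$, which completes (1.1).

### 6.3 Isometric embeddings

The upper bound in (1.2) is Lemma 2.1. For the lower bound we use the configuration from [15]. If $p>2$ and $st\ne0$, then
$$
\tfrac12\bigl(|s+t|^p+|s-t|^p\bigr)\ge(s^2+t^2)^{p/2}>|s|^p+|t|^p.
$$
Both inequalities reverse for $p<2$, and both become equalities if $st=0$. Summing over coordinates gives the classical criterion [12] that $x,y\in\ell_p^d$ have disjoint supports if and only if
$$
\|x+y\|_p^p+\|x-y\|_p^p=2\|x\|_p^p+2\|y\|_p^p.\tag{6.1}
$$

Let $k=\lfloor(n-1)/4\rfloor\ge2$, and let $r_i,c_j\in\ell_p^{k^2}$ be the indicators of the rows and columns of a $k\times k$ array. Take an $n$-point set containing the $4k+1$ points $0,\pm r_i,\pm c_j$. Any distortion-one embedding of it into $\ell_p^d$ can be normalized to an isometry $\phi$ with $\phi(0)=0$.

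Metric midpoints in the strictly convex space $\ell_p^d$ are unique, so $\phi(-x)=-\phi(x)$ for each row or column $x$. Thus $\phi$ preserves all four norms in (6.1) whenever $x$ and $y$ are rows or columns. Two such vectors therefore have disjoint supports exactly when their images do. The $k^2$ sets
$$
\operatorname{supp}\phi(r_i)\cap\operatorname{supp}\phi(c_j)
$$
are consequently nonempty and pairwise disjoint, and $d\ge k^2$.

This proves (1.2). The limits in Theorem 1.1 follow from (1.1), (1.2), and $\gamma<1$. ∎

## A The localization estimate

The argument below is that of [8], as presented in [15, Appendix A], specialized to the inequality we use.

*Proof of Lemma 4.1.* Define a probability measure on $\{1,\dots,n\}$ by $\mu_i=\frac12\sum_{e\ni i}\sigma_e$. Regard $\nabla$ as an operator from $L_2(\mu)$ to $L_2(\sigma)$, and let $\mathcal L=\nabla^*\nabla$. With $\sigma_{ji}=\sigma_{ij}$,
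$$
(\mathcal Lh)(i)=\frac1{\mu_i}\sum_{j\ne i}\frac{\sigma_{ij}}{\delta_{ij}^2}\bigl(h(i)-h(j)\bigr).
$$
So $-\mathcal L$ generates an irreducible Markov chain that is reversible for $\mu$. When the chain starts at $i$, its density with respect to $\mu$ at time $s$ is
$$
h_s^i=\exp(-s\mathcal L)(\mathbf 1_i/\mu_i).
$$
This function has $\mu$-mean one, is strictly positive for $s>0$, and tends to $1$ as $s\to\infty$.

We have
$$
P=2\int_0^\infty\nabla\exp(-2s\mathcal L)\nabla^*\,ds.
$$
Indeed, the right side vanishes on $\ker\nabla^*$, and it fixes $\nabla\varphi$ whenever $\varphi$ is an eigenvector of $\mathcal L$ with positive eigenvalue. The integrand is $BB^*$ with $B=\nabla\exp(-s\mathcal L)$. Expanding it in the orthonormal basis $\mathbf 1_i/\sqrt{\mu_i}$ of $L_2(\mu)$ gives
$$
P_{ee'}=2\sigma_{e'}\sum_i\mu_i\int_0^\infty(\nabla h_s^i)_e(\nabla h_s^i)_{e'}\,ds.
$$
Hence
$$
\sum_{e,e'}\sigma_e|P_{ee'}|\le2\sum_i\mu_i\int_0^\infty\|\nabla h_s^i\|_{L_1(\sigma)}^2\,ds.\tag{A.1}
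$$

The logarithmic mean is at most the arithmetic mean, that is,
$$
(a-b)^2\le\frac{a+b}{2}(a-b)(\log a-\log b)\qquad(a,b>0).
$$
A positive function $h$ of $\mu$-mean one satisfies $\sum_{ij\in E}\sigma_{ij}(h(i)+h(j))/2=1$. The Cauchy–Schwarz inequality therefore gives
$$
\|\nabla h\|_{L_1(\sigma)}^2\le\langle\nabla h,\nabla\log h\rangle_\sigma=\langle\mathcal Lh,\log h\rangle_\mu.
$$
For $h=h_s^i$, the right side is minus the derivative in $s$ of the entropy $\sum_j\mu_jh_s^i(j)\log h_s^i(j)$. This entropy tends to $\log(1/\mu_i)$ as $s\to0$ and to $0$ as $s\to\infty$. The right side of (A.1) is thus at most $2\sum_i\mu_i\log(1/\mu_i)\le2\log n$. ∎

## References

[1] Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, *Restricted isometry property for general $p$-norms*, arXiv:1407.2178.

[2] K. Ball, *Isometric embedding in $\ell_p$-spaces*, European J. Combin. 11 (1990), 305–311.

[3] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

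[4] B. Brinkman and M. Charikar, *On the impossibility of dimension reduction in $\ell_1$*, J. ACM 52 (2005), 766–788.

[5] L. H. Y. Chen, *Poisson approximation for dependent trials*, Ann. Probab. 3 (1975), 534–545.

[6] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan, *Electrical flows for polylogarithmic competitive oblivious routing*, ITCS 2024; arXiv:2303.02491.

[7] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280.

[8] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, paper on the sharp localization of electrical flows, 2026; cited here through [15], where it is reference 7.

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.

[10] B. Jawerth, R. Rochberg, and G. Weiss, *Commutator and other second order estimates in real interpolation theory*, Ark. Mat. 24 (1986), 191–219.

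[11] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984), 189–206.

[12] J. Lamperti, *On the isometries of certain function-spaces*, Pacific J. Math. 8 (1958), 459–466.

[13] J. R. Lee, M. Mendel, and A. Naor, *Metric structures in $L_1$: dimension, snowflakes, and average distortion*, European J. Combin. 26 (2005), 1180–1190.

[14] A. Naor and K. Ren, *A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction*, arXiv:2609.01079.

[15] OpenAI, *Subpolynomial dimension reduction in $L_p$*, preprint, September 2026, github.com/openai/math.

[16] G. Schechtman, *Dimension reduction in $L_p$, $0<p<2$*, arXiv:1110.2148.

[17] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, arXiv:1708.01632.
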